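# THE COST OF CERTIFYING THE MOST PROBABLE BEST WITHOUT A PARAMETER GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much input data and simulation are needed to certify that a selected solution has expected posterior probability of optimality at least $1-\alpha$, when the input parameter is continuous and no smoothness bound on the mean responses is known. We assume regular parametric input models on a compact space, normal outputs with known variances, and a unique true optimum that is not optimal everywhere. As $\alpha\to0$, every certifying procedure needs at least $(1-o(1))\log(1/\alpha)/C^*$ observations on average, where $C^*$ is the optimal rate of Kim and Song (2022). If its data size from every source diverges, it also needs $(1-o(1))H/(e\alpha)$ replications, where $H$ is the value of a sequential testing problem at the true parameter alone. Under a condition on ties, one procedure comes arbitrarily close to both bounds simultaneously. The optimal simulation effort is then exponential in the optimal data size.

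## 1 INTRODUCTION

A simulation model used to compare system designs is driven by input distributions fitted to finitely many observations. The design that is best in the fitted model need not be best in the real system, however many replications are run. When more observations can be bought, the analyst has two resources to spend and must decide when enough of each has been spent.

Kim and Song (2022) approach this ranking and selection (R&S) problem through the *posterior preference* of a solution, its posterior probability of being optimal. The solution with the largest preference is the *most probable best* (MPB) of Kim et al. (2021). For continuous parameters and continuous mean responses, Kim and Song show that the MPB's preference tends to one exponentially fast, and they characterize the data acquisition ratios with the best rate, $C^*$. Their procedure, however, assumes that the true parameter lies on a known finite grid. It aims to keep simulation effort proportional to data size, and stops once the estimated preference reaches $1-\alpha$. We ask what this confidence costs when the grid is removed and no other assumption takes its place.

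Existing treatments of continuous parameters either add information or give a weaker guarantee. The fixed-confidence procedures of Wu and Zhou (2019) are proved valid when Lipschitz bounds on the responses are supplied. Ungredda et al. (2022) place a Gaussian process prior on the responses. Song and Kim (2025) optimize a joint exponential rate for data and simulation on a finite parameter set, and prove strong consistency in the continuous case. Eckman and Henderson (2022) study posterior-based stopping without input uncertainty.

We give a procedure whose guarantee holds for every $\alpha$ and all continuous responses, and we determine both optimal costs. Under the conditions in the abstract, the optimal expected numbers of observations and replications are asymptotically

$$\frac{\log(1/\alpha)}{C^*}\qquad\text{and}\qquad\frac{H}{e\alpha}.$$

Thus the data rate of Kim and Song survives the removal of the grid, but the proportional balance between data and simulation does not. The constant $H$ does not depend on the prior, the input models or the parameter dimension. The lower bounds persist even if the responses are known to be polynomials of unspecified degree. To our knowledge, neither a guarantee of this generality nor its cost has been established before.

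Several ingredients have precedents. The data bound follows the reasoning of Chernoff (1959). Sample sizes of order $1/\alpha$ are familiar in scenario methods with noiseless evaluations (Tempo et al. 1997; Calafiore and Campi 2005). Closest to our simulation analysis is the search for a rare population. For two known distributions, Lai et al. (2011) identify an optimal search rule, and Malloy et al. (2013) determine its cost up to a constant factor and show that sequential tests save a logarithmic factor. Jamieson et al. (2016) treat unknown means. We borrow the use of one short sequential test per population. In our problem, the frequency and the $k$ means of the exceptional populations are unknown, the procedure chooses and may revisit its parameter values, and we obtain the exact constant. Our passage from a dense class to its closure is in the spirit of Bahadur and Savage (1956).

Section 2 formulates the guarantee, and Section 3 introduces $H$. Section 4 presents the lower bounds, and Section 5 the matching procedure. Section 6 relates the results to finite grids. All proofs are in the appendix.

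## 2 PROBLEM FORMULATION

There are $k\ge2$ solutions and $L$ independent data sources. Source $\ell$ produces i.i.d. observations with density $f^\ell_{\theta_0^\ell}$. The unknown vector $\boldsymbol\theta_0$ lies in $\Theta=\prod_\ell\Theta^\ell$, and the prior is $\pi_0=\prod_\ell\pi_0^\ell$. After $m_\ell$ observations from each source $\ell$, we write $m=\sum_\ell m_\ell$ and denote the posterior by $\pi_m$. The following two assumptions hold throughout, except that Theorem 3 concerns a finite grid.

**Assumption 1** For each $\ell$:

(a) $\Theta^\ell$ is a compact subset of a Euclidean space, and $\pi_0^\ell$ is atomless with support $\Theta^\ell$;

(b) $f^\ell_\theta(z)$ is positive and continuous in $\theta$, and under every $\theta_0^\ell$ the variable $\sup_\theta|\log(f^\ell_{\theta_0^\ell}(Z)/f^\ell_\theta(Z))|$ has a finite exponential moment of some positive order;

(c) the Kullback–Leibler divergence $\mathsf D_{\rm KL}(\theta\|\theta')$ is jointly continuous, and positive for $\theta\ne\theta'$.

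Parts (b) and (c) hold for minimal exponential families on compact subsets of the interior of the natural parameter space.

**Assumption 2** A replication of Solution $i$ at $\boldsymbol\theta$ returns an independent $N(y_i(\boldsymbol\theta),\lambda_i^2(\boldsymbol\theta))$ output. The surface $y=(y_1,\dots,y_k)$ is continuous and unknown. Each $\lambda_i$ is continuous, positive and known.

Let $\mathcal A_i=\{\mu\in\mathbb R^k:\mu_i>\min_j\mu_j\}$. The *adversarial set* of Solution $i$ is the open set $\Theta_i^c=\{\boldsymbol\theta:y(\boldsymbol\theta)\in\mathcal A_i\}$, and its posterior preference is $P_i(\pi_m)=1-\pi_m(\Theta_i^c)$. The true optimum $i_0$ minimizes $y_i(\boldsymbol\theta_0)$.

At each step, a *procedure* collects an observation, runs a replication at any pair $(i,\boldsymbol\theta)$, or stops and returns a solution $\hat\imath$. Its choices may depend on its whole history and may be randomized. At stopping, $m$ and $n$ denote its total numbers of observations and replications.

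**Definition 1** A procedure is *$\alpha$-certifying* on a class $\mathcal Y$ of continuous surfaces if, for every $y\in\mathcal Y$ and $\boldsymbol\theta_0\in\Theta$, it stops almost surely whenever $i_0$ is unique, and

$$\mathrm E\big[\{1-P_{\hat\imath}(\pi_m)\}1\{\text{stop}\}\big]\le\alpha. \tag{1}$$

The preference in (1) is computed from the true surface. If $y$ were known, stopping when the MPB's preference reaches $1-\alpha$ would satisfy (1). When ties have prior probability zero, (1) implies that a solution other than an MPB is returned with probability at most $2\alpha$. Moreover, the outputs carry no information about $\boldsymbol\theta_0$ beyond the data, so averaging (1) over the prior gives

$$\mathrm P\{\text{stop and }\boldsymbol\theta_0\in\Theta_{\hat\imath}^c\}\le\alpha\quad\text{when }\boldsymbol\theta_0\sim\pi_0. \tag{2}$$

We call $\mathcal Y$ *dense* if it is uniformly dense among all continuous surfaces. Polynomials form a dense class. So does the reproducing kernel Hilbert space of a Gaussian kernel, when no norm bound is imposed.

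For $\boldsymbol\beta\ge\mathbf 0$, let $D_{\boldsymbol\beta}(\boldsymbol\theta)=\sum_\ell\beta_\ell\mathsf D_{\rm KL}(\theta_0^\ell\|\theta^\ell)$. The optimal rate of Kim and Song (2022) is

$$C^*=\max_{\boldsymbol\beta\ge\mathbf 0,\ \mathbf 1^\top\boldsymbol\beta=1}C(\boldsymbol\beta),\qquad C(\boldsymbol\beta)=\inf_{\boldsymbol\theta\in\Theta_{i_0}^c}D_{\boldsymbol\beta}(\boldsymbol\theta).$$

We call an instance $(\boldsymbol\theta_0,y)$ *proper* if $i_0$ is unique and $\Theta_{i_0}^c\ne\emptyset$. In that case, $0<C^*<\infty$.

## 3 CHECKING A SOLUTION AT ONE PARAMETER VALUE

This section defines the constant that governs simulation effort. A *configuration* $\nu=(\mu,\lambda)$ lists $k$ means and $k$ positive standard deviations. Let $\mathcal V_i$ be the open set of configurations in which $\mu_i$ is the unique smallest mean.

A *check* of Solution $i$ is a possibly randomized rule that knows $\lambda$ and sequentially chooses solutions to replicate at one parameter value. It uses $\sigma\ge1$ replications. Halting endorses Solution $i$, and $\sigma=\infty$ is allowed, as in the open-ended tests of Robbins (1970). Its *strength* at $\lambda$ is

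$$p=\inf_{\mu'\in\mathcal A_i}\mathrm P_{(\mu',\lambda)}\{\sigma=\infty\}.$$

For $\nu\in\mathcal V_i$, define the least cost per unit of strength as

$$H(\nu)=\inf_{\text{checks with }p>0}\ \mathrm E_\nu[\sigma]/p. \tag{3}$$

We write $\nu_0=(y(\boldsymbol\theta_0),\lambda(\boldsymbol\theta_0))$ and $H=H(\nu_0)$.

Although we have no closed form for (3), Proposition 1 determines it within a factor of seven in terms of the classical R&S rate (Glynn and Juneja 2004),

$$G^*(\nu)=\max_{w\ge0,\ \sum_jw_j=1}\ \min_{j\ne i}\frac{(\mu_j-\mu_i)^2}{2(\lambda_i^2/w_i+\lambda_j^2/w_j)}.$$

**Proposition 1** For every $\nu\in\mathcal V_i$,

$$\max\Big\{k,\frac1{G^*(\nu)}\Big\}\le H(\nu)\le\bigg(\sqrt k+\sqrt{\frac{8}{\pi G^*(\nu)}}\bigg)^2.$$

In particular, $H(\nu)\to k$ as the noise vanishes. The upper bound comes from an explicit check that simulates just one randomly chosen solution.

## 4 LOWER BOUNDS ON DATA AND SIMULATION EFFORT

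Theorem 1 bounds the two costs separately. Thus the simulation bounds hold however many data are collected, and the data bound holds however many replications are run.

**Theorem 1** For each $\alpha\in(0,1)$, consider a procedure that is $\alpha$-certifying on a dense class $\mathcal Y$. Fix a proper instance with $y\in\mathcal Y$.

(a) We have $\liminf_{\alpha\to0}\mathrm E[m]/\log(1/\alpha)\ge1/C^*$.

(b) For every $\alpha$ and integer $t\ge1$, the probability of stopping after simulating at most $t$ distinct parameter values is at most $2e\alpha(t+1)$. With $\boldsymbol\theta_0\sim\pi_0$, the same bound holds for any procedure that satisfies only (2) on $\mathcal Y$.

(c) If $\min_\ell m_\ell\to\infty$ in probability as $\alpha\to0$, then $\liminf_{\alpha\to0}\alpha\,\mathrm E[n]\ge H/e$.

The condition in (c) corresponds to the first half of Assumption 4 of Kim and Song (2022). Part (b) shows that the order $1/\alpha$ requires neither this condition nor the full force of Definition 1.

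To see where $e$ comes from, suppose the returned solution is suboptimal on a finely scattered set of posterior mass $\epsilon$. Checks of strength $p$ at $M$ posterior draws all endorse it with probability at most $(1-p\epsilon)^M$. The contribution to (1) is therefore at most

$$\epsilon(1-p\epsilon)^M\le\epsilon e^{-p\epsilon M}\le\frac1{epM}. \tag{4}$$

The proof of (c) reverses this reasoning. It extracts an efficient check from an arbitrary certifying procedure.

## 5 AN ASYMPTOTICALLY OPTIMAL PROCEDURE

An efficient check must be tuned to the unknown $\nu_0$. The next lemma allows it to be tuned to an estimate, with a strength that is guaranteed even if the estimate is poor.

**Lemma 1** Fix $\eta>0$. One can measurably assign to each $\hat\nu\in\mathcal V_i$ a check $\mathsf C(\hat\nu)$ of Solution $i$ and a number $p(\hat\nu)>0$ such that:

(a) its strength is at least $p(\hat\nu)$ at every $\lambda$;

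(b) its length has an exponential tail, uniformly over each compact subset of $\mathcal V_i$;

(c) each $\nu_0\in\mathcal V_i$ has a neighborhood $O$ on which the assignment takes finitely many values and $\mathsf C(\hat\nu)$ satisfies $\mathrm E_\nu[\sigma]\le(1+\eta)p(\hat\nu)H(\nu_0)$ for all $\nu,\hat\nu\in O$.

Fix $\eta\in(0,1)$ and a dense sequence $\mathbf x_1,\mathbf x_2,\dots$ in $\Theta$. Algorithm 1 proceeds in rounds, with

$$\alpha_1=\frac{\alpha}{1+\eta},\qquad\alpha_r=\frac{\eta\alpha_1}{r(r-1)}\ \ (r\ge2),\qquad b_r=\lceil\log(1/\alpha_r)\rceil+r.$$

Note that $\sum_r\alpha_r=\alpha$.

---

**Algorithm 1** Certification by Posterior Checks

For $r=1,2,\dots$, set $b=b_r$ and do the following.

1. **Candidate.** Raise every $m_\ell$ to $\lceil\sqrt b\,\rceil$ if $r=1$, and to $b^2$ if $r\ge2$. Draw $\hat{\boldsymbol\theta}\sim\pi_m$ and run $b$ replications of each solution there. Let $\hat\imath$ be the sample best, and let $\hat\nu$ consist of the sample means and $\lambda(\hat{\boldsymbol\theta})$.

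2. **Data acquisition (only if $r=1$).** Run $b$ replications of each solution at each of $\mathbf x_1,\dots,\mathbf x_b$. Let $\hat A$ contain those points at which $\hat\imath$ is not the sample best. If $\hat A\ne\emptyset$, solve the linear program
$$\hat C=\max_{\boldsymbol\beta\ge\mathbf 0,\ \mathbf 1^\top\boldsymbol\beta=1}\ \min_{\mathbf x\in\hat A}\sum_\ell\beta_\ell\mathsf D_{\rm KL}(\hat\theta^\ell\|x^\ell),$$
with maximizer $\hat{\boldsymbol\beta}$. If also $\hat C>0$, raise each $m_\ell$, where necessary, to $\min\{\lceil(1+\eta)b\hat\beta_\ell/\hat C\rceil,\,b^2\}$.

3. **Certification (only if $p(\hat\nu)\ge1/b$).** Draw $M=\lceil1/(e\,p(\hat\nu)\alpha_r)\rceil$ independent points from $\pi_m$. Run $\mathsf C(\hat\nu)$ at each of them for at most $b^2$ replications. If all $M$ checks halt, stop and return $\hat\imath$.

---

The linear program is that of Kim and Song (2022). Here its finite design only guides data acquisition, and validity rests entirely on Step 3.

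For efficiency, we exclude ties at which a competitor touches $i_0$ without overtaking it nearby. Let $g(\boldsymbol\theta)=\min_{j\ne i_0}y_j(\boldsymbol\theta)-y_{i_0}(\boldsymbol\theta)$, so that $\Theta_{i_0}^c=\{g<0\}$.

**Assumption 3** The closure of $\{g<0\}$ is $\{g\le0\}$.

**Theorem 2** For every $\alpha,\eta\in(0,1)$, Algorithm 1 is $\alpha$-certifying on the class of all continuous surfaces. At every proper instance that satisfies Assumption 3,

$$\limsup_{\alpha\to0}\frac{\mathrm E[m]}{\log(1/\alpha)}\le\frac{1+\eta}{C^*},\qquad\limsup_{\alpha\to0}\alpha\,\mathrm E[n]\le(1+\eta)^2\frac He.$$

Algorithm 1 satisfies the condition of Theorem 1(c), and $\eta$ is arbitrary. At these instances, therefore, the constants in Theorem 1(a) and (c) are both sharp, and neither cost has to be sacrificed for the other.

## 6 COMPARISON WITH FINITE GRIDS

The order $1/\alpha$ also arises on fine grids. Fix a posterior $\pi_m$ with masses $\pi_s>0$ at finitely many points $\boldsymbol\theta_s$. A *certificate* for Solution $i$ is a simulation rule, allowed to run forever, such that $\{1-P_i(\pi_m)\}\mathrm P\{\text{halt}\}\le\alpha$ for every $y$. Theorem 3 gives its cost when Solution $i$ is in fact best at every grid point.

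**Theorem 3** Let $\mathcal K\subset\mathcal V_i$ be compact and $\alpha\le1/2$. Suppose $(y(\boldsymbol\theta_s),\lambda(\boldsymbol\theta_s))\in\mathcal K$ for every $s$. Then the infimum of $\mathrm E[n]$ over certificates lies between two positive multiples of

$$\Sigma=\sum_s\log(1+\pi_s/\alpha),$$

and the multiples depend only on $\mathcal K$.

For a fixed posterior on $B$ points, $\Sigma\sim B\log(1/\alpha)$. If no atom exceeds $\alpha$, then $(\log2)/\alpha\le\Sigma\le1/\alpha$. Refining the grid therefore raises this cost only until it reaches order $1/\alpha$.

Finally, consider the example of Kim and Song (2022), in which $k=10$, $\Theta=[1,3]\times[1,2]$, $\boldsymbol\theta_0=(1.6,1.4)$ and $y_i(\boldsymbol\theta)=(5\theta^1+2.5\theta^2-10\sqrt i)^2$. It is proper and satisfies Assumption 3. For standard deviations in $[1,3]$, allocating separately to each comparison gives

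$$1/G^*\le72\sum_{j\ge2}\{y_j(\boldsymbol\theta_0)-y_1(\boldsymbol\theta_0)\}^{-2}<3.32.$$

Hence $10\le H<37$, and at $\alpha=0.01$ the quantity $H/(e\alpha)$ lies between 367 and 1,362. This is only the leading term, and we have not measured the finite-sample cost of Algorithm 1. For scale, Kim and Song report 14,500 replications on their $11\times11$ grid and 210,000 on their $51\times51$ grid at this confidence level.

## A APPENDIX: PROOFS

### A.1 Preliminaries

We use three standard devices.

*Change of measure.* Suppose a simulation rule has finite expected length under one set of means. By Jensen's inequality and Wald's identity, its halting probability under another set of means satisfies

$$\mathrm P'\{\text{halt}\}=\mathrm E[\text{likelihood ratio}]\ge\exp\{-\mathrm E[\text{sum of the divergences of its replications}]\}. \tag{5}$$

*Perturbation.* For a set $O$ of configurations, let $\zeta(O)$ be the supremum, over $j$ and pairs $(\mu,\lambda),(\tilde\mu,\tilde\lambda)\in O$, of two total variation distances: that between $N(\mu_j,\lambda_j^2)$ and $N(\tilde\mu_j,\tilde\lambda_j^2)$, and that between $N(0,\lambda_j^2)$ and $N(0,\tilde\lambda_j^2)$. It tends to zero as $O$ shrinks to a point. By coupling, changing the conditional laws of at most $h$ outputs by at most $\zeta$ each changes the law of the history by at most $h\zeta$.

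*A default check.* For $\delta\in(0,1)$, let $\mathsf U_\delta$ replicate every solution once per cycle. It halts after cycle $t$ if, for every $j\ne i$, the output sum of Solution $j$ exceeds that of Solution $i$ by at least

$$\sqrt{2t(\lambda_i^2+\lambda_j^2)\log\{t(t+1)/\delta\}}.$$

A normal tail bound and a union bound over $t$ show that its strength is at least $1-\delta$. The same tail bound shows that its length has an exponential tail, uniformly on compact subsets of $\mathcal V_i$.

We also need posterior bounds that hold at random sample sizes. Represent the data as $L$ infinite streams, and write $\mathbf m=(m_1,\dots,m_L)$.

**Lemma 2** For each $\delta>0$, there is a random variable $\Xi\ge0$ with an exponential tail such that, simultaneously for all $\mathbf m$ and Borel sets $A$,

$$\pi_m(A)\le\exp\{-\inf_AD_{\mathbf m}+\delta m+\Xi\}. \tag{6}$$

The corresponding bound holds for each marginal posterior, with $m_\ell$ in place of $m$. For each nonempty open $A$, there is also a constant $c_A>0$ such that, for all $\mathbf m$,

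$$\pi_m(A)\ge c_A\exp\{-\inf_AD_{\mathbf m}-\delta m-\Xi\}. \tag{7}$$

*Proof.* Put $d_\ell(\theta)=\mathsf D_{\rm KL}(\theta_0^\ell\|\theta)$. Let $S_\ell(t,\theta)$ be the sum of $\log(f^\ell_{\theta_0^\ell}/f^\ell_\theta)$ over the first $t$ observations. By dominated convergence and compactness, $\Theta^\ell$ is covered by finitely many balls on each of which the supremum and infimum of the log ratio differ in mean by less than $\delta/3$. Hence

$$\Xi_\ell=\sup_{t\ge0,\ \theta}\{|S_\ell(t,\theta)-td_\ell(\theta)|-\delta t/3\}$$

is bounded by the largest all-time maximum of finitely many random walks with negative drift. Their steps have exponential moments, so $\Xi_\ell$ has an exponential tail.

Let $q_\ell=\pi_0^\ell\{d_\ell<\delta/3\}>0$. The integral $\int e^{-S_\ell}d\pi_0^\ell$ lies between $q_\ell e^{-2\delta t/3-\Xi_\ell}$ and $e^{\delta t/3+\Xi_\ell}$. The marginal posterior density relative to the prior therefore lies between

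$$e^{-td_\ell-2\delta t/3-2\Xi_\ell}\quad\text{and}\quad q_\ell^{-1}e^{-td_\ell+\delta t+2\Xi_\ell}.$$

Taking $\Xi=\sum_\ell(2\Xi_\ell-\log q_\ell)$ proves the upper bounds. For (7), cover $\Theta$ by finitely many open sets on which every $d_\ell$ oscillates by at most $\delta/3$. Let $c_A$ be the least prior mass of their nonempty intersections with $A$. On one of these intersections, $D_{\mathbf m}\le\inf_AD_{\mathbf m}+\delta m/3$. Integrating over it gives (7). ∎

### A.2 Proof of Proposition 1

Take a check with finite expected length under $\nu$ and strength $p$. For each $j$, some $\mu'\in\mathcal A_i$ differs from $\mu$ only in coordinate $j$. The probability of halting without simulating $j$ is the same under $\mu$ and $\mu'$. Thus $j$ is simulated with probability at least $p$, and $\mathrm E_\nu[\sigma]\ge kp$.

Next, let $\sigma_j$ count the replications of Solution $j$. By (5),

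$$p\le\inf_{\mu'\in\mathcal A_i}\sum_j\mathrm E_\nu[\sigma_j]\frac{(\mu_j-\mu'_j)^2}{2\lambda_j^2}\le G^*\mathrm E_\nu[\sigma].$$

For the upper bound, let $w$ attain $G^*$ and put $a_j=\lambda_j\sqrt{G^*/w_j}$. For $j\ne i$, we have $(\mu_j-\mu_i)^2\ge2(a_i^2+a_j^2)\ge(a_i+a_j)^2$. The threshold $c=\mu_i+a_i$ therefore separates $\mu_i$ from the other means. The distances $z_j=|\mu_j-c|/\lambda_j\ge a_j/\lambda_j$ satisfy $\sum_jz_j^{-2}\le1/G^*$. Under any $\mu'\in\mathcal A_i$, some mean lies at $c$ or on the opposite side of $c$ from its position under $\mu$.

For Solution $j$, form a random walk with steps $X=\pm(Y_j-c)/\lambda_j-z_j/2$, where $Y_j$ is an output and the sign makes $\mathrm E_\nu[X]=z_j/2$. Halt when the walk first becomes positive. Let $q_j$ be the probability that a walk with $N(-z_j/2,1)$ steps never does so. If the mean of Solution $j$ is at $c$ or on the wrong side, our walk never halts with probability at least $q_j$.

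The duality identity for random walks states that the mean time to become positive is the reciprocal of the probability of staying positive at all positive times (Siegmund 1985, Chapter VIII). By symmetry, our walk has mean length $1/q_j$ under $\nu$. Since the normal distribution has decreasing mean residual life, Wald's identity gives

$$\frac{z_j}{2q_j}\le\mathrm E_\nu[X\mid X>0]\le\frac{z_j}2+\sqrt{2/\pi}.$$

Choose $j$ with probability proportional to $1/q_j$ and run its walk. This check has strength at least $1/\sum_jq_j^{-1}$ and mean length $\sum_jq_j^{-2}/\sum_jq_j^{-1}$. Hence $H(\nu)\le\sum_j(1+\sqrt{8/\pi}/z_j)^2$, and Minkowski's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

*Part (a).* Every $\Theta_i^c$ is nonempty and open, and it contains $\boldsymbol\theta_0$ if $i\ne i_0$. Thus $\inf_{\Theta_i^c}D_{\mathbf m}\le mC^*$ for all $i$. By (1), (7) and Jensen's inequality,

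$$\alpha\ge c\exp\{-(C^*+\delta)\mathrm E[m]-\mathrm E[\Xi]\},$$

where $c>0$ does not depend on $\alpha$. Let $\alpha\to0$ and then $\delta\to0$.

The other parts rest on the following lemma. Fix an open $U\subset\Theta$, a vector $\mu'\in\mathbb R^k$ and $\epsilon\in(0,1)$. Let $\vartheta_1,\dots,\vartheta_N$ be the distinct points of $U$ that are simulated, in order of first use. Let $R_j$ be the likelihood ratio of the outputs at $\vartheta_j$ under means $\mu'$ against $y(\vartheta_j)$. Put $\Pi=\prod_{j\le N}(1-\epsilon+\epsilon R_j)$ if the procedure stops, and $\Pi=0$ otherwise.

**Lemma 3** If (1) holds on a dense class, then

$$\mathrm E[\Pi]\le1\quad\text{and}\quad\epsilon\,\mathrm E\big[\Pi\,\pi_m(U)1\{\mu'\in\mathcal A_{\hat\imath}\}\big]\le\alpha.$$

If only (2) holds on that class, the same is true with $\boldsymbol\theta_0\sim\pi_0$.

*Proof.* For a Borel surface $y'$, let $\mathcal L(y')$ be the likelihood ratio of all outputs under $y'$ against $y$. Under $y'$, the left side of (1), or of (2) in the second case, equals

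$$\rho(y')=\mathrm E\big[1\{\text{stop}\}\,\mathcal L(y')\,\pi_m\{\boldsymbol\theta:y'(\boldsymbol\theta)\in\mathcal A_{\hat\imath}\}\big].$$

A stopped run has finitely many outputs, and each $\mathcal A_i$ is open. By Fatou's lemma, $\rho(y')\le\alpha$ whenever $y'$ is a pointwise limit of members of the class. By density, this includes every pointwise limit of continuous surfaces.

Partition $U$ into cells $Q$ by half-open dyadic cubes of equal size. Take independent Bernoulli($\epsilon$) variables $\xi_Q$, and let $y^\xi=y+\sum_Q\xi_Q1_Q(\mu'-y)$. Each $1_Q$ is a pointwise limit of continuous functions, so $\rho(y^\xi)\le\alpha$ for every $\xi$. Average over $\xi$, retaining only the posterior mass of altered cells that were never simulated. With $R_Q$ the likelihood ratio of the outputs in $Q$, this gives

$$\epsilon\,\mathrm E\Big[1\{\text{stop},\ \mu'\in\mathcal A_{\hat\imath}\}\sum_{Q\text{ unvisited}}\pi_m(Q)\prod_{Q\text{ visited}}(1-\epsilon+\epsilon R_Q)\Big]\le\alpha.$$

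As the cubes shrink, they separate the $\vartheta_j$. The mass of the visited cells tends to zero because $\pi_m$ is atomless. Fatou's lemma proves the second inequality. The first follows in the same way from $\mathrm E[1\{\text{stop}\}\mathcal L(y^\xi)]\le1$. ∎

*Part (b).* Apply Lemma 3 with $U=\Theta$ to two vectors $\mu'$ whose unique minimizers differ. At least one of them belongs to $\mathcal A_{\hat\imath}$. Since $\Pi\ge(1-\epsilon)^N$ on stopping, adding the two inequalities gives

$$\epsilon(1-\epsilon)^t\,\mathrm P\{\text{stop},\ N\le t\}\le2\alpha.$$

Take $\epsilon=1/(t+1)$, for which $(1-\epsilon)^t\ge1/e$.

*Part (c).* Suppose $\alpha\mathrm E[n]\to\tau<\infty$ along a sequence $\alpha\to0$. We show that $e\tau\ge H$. Fix $\delta\in(0,1)$, an integer $h\ge1$, a number $a>0$ and an open neighborhood $U$ of $\boldsymbol\theta_0$. Put $\bar R=e^{ha^2/2}$ and $\epsilon=e\alpha$. Every $o(1)$ below is uniform in $\mu'\in\mathcal A_{i_0}$.

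*Step 1: an additive inequality.* By the marginal form of (6), the posterior mass of every neighborhood of $\boldsymbol\theta_0$ tends to one in probability. On $\{\hat\imath\ne i_0\}$ we have $1-P_{\hat\imath}(\pi_m)\ge\pi_m\{g>0\}$, so (1) forces $\mathrm P\{\hat\imath\ne i_0\}\to0$. Thus $W=\pi_m(U)1\{\hat\imath=i_0\}$ satisfies $\mathrm E[W]\to1$.

Define the integrable variable

$$X=-\sum_{j\le N}\log\{1-\epsilon+\epsilon\min(R_j,\bar R)\}.$$

Since $e^{-X}\le\Pi$, Lemma 3 gives $\mathrm E[e^{-X}]\le1$ and $\mathrm E[We^{1-X}]\le1$. We have $X\ge2-e^{1-X}$, and the negative part of $X$ satisfies $(X^-)^2\le2e^{-X}$. By the Cauchy–Schwarz inequality,

$$\mathrm E[X]\ge\mathrm E[WX]-\mathrm E[(1-W)X^-]\ge2\mathrm E[W]-1-\sqrt{2\mathrm E[1-W]}=1-o(1).$$

Now use $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, together with $\epsilon^2\bar R^2\mathrm E[N]\to0$, to obtain

$$\epsilon\,\mathrm E\sum_{j\le N}\{1-\min(R_j,\bar R)\}\ge1-o(1). \tag{8}$$

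*Step 2: an event that does not depend on $\mu'$.* Call $\vartheta_j$ *flagged* if more than $h$ replications are requested there, or if one of its first $h$ outputs is more than $a$ standard deviations from its mean under $y$. Let $F_j$ be the event that $\vartheta_j$ exists and is flagged. At an unflagged point, $R_j\le\bar R$ for every $\mu'$.

Let $\mathrm P^j$ be the law of the experiment in which the first $h$ outputs at $\vartheta_j$ have means given by $\mu'$ and nothing else is changed. Then $\mathrm P^j\{N\ge j\}=\mathrm P\{N\ge j\}$, and $\mathrm P^j$ has density $R_j$ on $\{N\ge j\}\setminus F_j$. Therefore

$$\mathrm E\big[\{1-\min(R_j,\bar R)\}1\{N\ge j\}\big]\le\mathrm P\{N\ge j\}-\mathrm P^j(\{N\ge j\}\setminus F_j)=\mathrm P^j(F_j).$$

With (8), this gives the first inequality below. The second follows by counting replications, where $\Phi$ is the standard normal distribution function:

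$$\epsilon\sum_j\mathrm P^j(F_j)\ge1-o(1),\qquad\sum_j\mathrm P(F_j)\le\{1/h+2\Phi(-a)\}\mathrm E[n]. \tag{9}$$

*Step 3: extracting a check.* By (8), $\mathrm E[N]>0$ eventually. Define a check of $i_0$ for standard deviations $\lambda(\boldsymbol\theta_0)$ as follows.

- Choose $j$ with probability $\mathrm P\{N\ge j\}/\mathrm E[N]$.
- Generate an artificial run of the procedure at $(\boldsymbol\theta_0,y)$ up to its first request at $\vartheta_j$, conditioned on that request occurring.
- Continue the run. Answer requests at $\vartheta_j$ with the check's real outputs, and all other requests artificially.
- Halt if the run stops with $\vartheta_j$ unflagged. As soon as it is flagged, switch to $\mathsf U_\delta$.

At most $h$ real outputs precede the switch. By absolute continuity, the artificial run is flagged or stops almost surely under any means.

Let $\zeta$ be the perturbation bound for the configurations on $U$, and let $u$ be the mean length of $\mathsf U_\delta$ at $\nu_0$. By (9), the check satisfies

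$$p\ge(1-\delta)\Big\{\frac{1-o(1)}{\epsilon\mathrm E[N]}-h\zeta\Big\},\qquad\mathrm E_{\nu_0}[\sigma]\le\Big\{1+\frac uh+2u\Phi(-a)\Big\}\frac{\mathrm E[n]}{\mathrm E[N]}+(h+u)h\zeta.$$

By (3), $Hp\le\mathrm E_{\nu_0}[\sigma]$. Multiply by $\epsilon\mathrm E[N]$, use $N\le n$, and pass to the limit:

$$H(1-\delta)(1-h\zeta e\tau)\le e\tau\{1+u/h+2u\Phi(-a)+(h+u)h\zeta\}.$$

Shrink $U$ so that $\zeta\to0$, then let $h,a\to\infty$, and finally let $\delta\to0$. This gives $H\le e\tau$. ∎

### A.4 Proof of Lemma 1

Fix $\nu_0\in\mathcal V_i$, a compact neighborhood $\mathcal K\subset\mathcal V_i$ of it, and $\delta\in(0,1)$. On $\mathcal K$, bound the mean length of $\mathsf U_\delta$ by $u$. Then $H\le\bar H:=u/(1-\delta)$ there. Put $h=\lceil u/\delta\rceil$. Choose an open neighborhood $O\subset\mathcal K$ of $\nu_0$ such that $\zeta=\zeta(O)$ satisfies $(h+u)h\zeta\le\delta$ and $h\zeta\le\delta/(2\bar H)$.

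For $\nu\in O$, choose a check with mean length $v\ge1$ and strength $q$ at $\nu$ such that $v/q\le(1+\delta)H(\nu)$. Then $q\ge1/(2\bar H)$. Modify it as follows. If the actual standard deviations are not those of any configuration in $O$, run $\mathsf U_\delta$. Otherwise, run the rule designed for $\nu$ for at most $h$ replications, and switch to $\mathsf U_\delta$ if it has not halted.

The modified check satisfies (b). Its strength at every $\lambda$ is at least $(q-h\zeta)(1-\delta)\ge p:=(1-\delta)^2q$. Its mean length throughout $O$ is at most

$$v+uv/h+\delta\le(1+2\delta)v\le\kappa_\delta\,p\,H(\nu),\qquad\kappa_\delta=\frac{(1+\delta)(1+2\delta)}{(1-\delta)^2}.$$

In particular, $H(\tilde\nu)\le\kappa_\delta H(\nu)$ for all $\nu,\tilde\nu\in O$. Since $\delta$ is arbitrary, $H$ is continuous.

Choose $\delta$ with $\kappa_\delta^2\le1+\eta/2$. Every configuration then has an open neighborhood and a check satisfying (a) and (b) whose mean length at each $\tilde\nu$ in the neighborhood is at most $(1+\eta/2)pH(\tilde\nu)$. Cover $\mathcal V_i$ by a locally finite sequence of closed balls, each inside one such neighborhood. Assign to $\hat\nu$ the check and the number $p$ of the first ball that contains it. For $\hat\nu$ close to $\nu_0$, this is one of the finitely many balls that contain $\nu_0$. Continuity of $H$ gives (c). ∎

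### A.5 Proof of Theorem 2

*Validity.* Condition on the history before Step 3 of round $r$, and put $\epsilon=\pi_m(\Theta_{\hat\imath}^c)$. By Lemma 1(a) and (4), this round contributes at most $\alpha_r$ to (1). Summing over $r$ proves (1).

Now suppose $i_0$ is unique, and imagine that every round is executed. Call an event in round $r$ *likely* if its complement has probability $O(e^{-c\sqrt b})$ for some $c>0$. Constants may depend on the instance, $\eta$ and fixed tolerances, but not on $\alpha$ or $r$. We may therefore assume that $b$ is large.

*The candidate.* Let $V$ be any neighborhood of $\boldsymbol\theta_0$. By the marginal form of (6) with small $\delta$, it is likely that

$$\pi_m(V^c)\le Le^{-c\sqrt b}\quad\text{whenever }\min_\ell m_\ell\ge\sqrt b. \tag{10}$$

Hence $\hat{\boldsymbol\theta}\in V$ is likely. By continuity and normal tail bounds, it is also likely that $\hat\imath=i_0$ and that $\hat\nu$ lies in the neighborhood $O$ of Lemma 1(c). On this event $p(\hat\nu)$ is bounded away from zero, so Step 3 is executed.

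*The posterior.* We claim that, for some $\gamma\in(0,g(\boldsymbol\theta_0))$, it is likely that the posterior in Step 3 satisfies

$$\pi_m\{g\le\gamma\}\le e^{-(1+\eta/2)b}. \tag{11}$$

For $r\ge2$, this follows from (6), because $m_\ell=b^2$ and the compact set $\{g\le\gamma\}$ excludes $\boldsymbol\theta_0$.

For $r=1$, assume that the instance is proper and satisfies Assumption 3. As $\gamma\downarrow0$, both $\inf_{g\le\gamma}D_{\boldsymbol\beta}$ and $\inf_{g<-\gamma}D_{\boldsymbol\beta}$ converge to $C(\boldsymbol\beta)$. The convergence is uniform on the simplex because these functions share a Lipschitz constant. Given a small $\kappa>0$, fix $\gamma$ so that both are within $\kappa$ of $C(\boldsymbol\beta)$. For large $b$, the minimum of $D_{\boldsymbol\beta}$ over the design points in $\{g<-\gamma\}$ is then uniformly within $2\kappa$ of $C(\boldsymbol\beta)$.

It is likely that every sample mean in Step 2 has error at most $\gamma/2$. In that case, $\hat A$ lies in $\{g\le\gamma\}$ and contains every design point in $\{g<-\gamma\}$. For $V$ small enough, the objective of the linear program is therefore uniformly within $3\kappa$ of $C(\boldsymbol\beta)$. It follows that

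$$|\hat C-C^*|\le3\kappa,\qquad\inf_{g\le\gamma}D_{\hat{\boldsymbol\beta}}\ge\hat C-4\kappa.$$

The cap $b^2$ is not reached, and

$$m\le\frac{(1+\eta)b}{C^*-3\kappa}+L(\sqrt b+2),\qquad\inf_{g\le\gamma}D_{\mathbf m}\ge(1+\eta)b\Big(1-\frac{4\kappa}{C^*-3\kappa}\Big). \tag{12}$$

For small $\kappa$ and $\delta$, (6) now gives (11) on the likely event $\{\Xi\le\sqrt b\}$.

*Termination.* We have $M\le1+be^b$. By (11), the probability that some draw falls in $\{g\le\gamma\}$ is $O(be^{-\eta b/2})$. The configurations on $\{g\ge\gamma\}$ form a compact subset of $\mathcal V_{i_0}$. By Lemma 1(b) and (c), the probability that some check there exceeds $b^2$ replications is $O(Me^{-cb^2})$. Thus success of the round is likely. For $r\ge2$ we used only uniqueness of $i_0$, so the algorithm stops almost surely whenever $i_0$ is unique.

*Costs.* Return to a proper instance satisfying Assumption 3. Round $r$ always uses $O(b_r^2)$ observations and $O(b_r^3/\alpha_r)=O(b_r^5/\alpha)$ replications. Round $r+1$ is reached with probability $O(e^{-c\sqrt{b_r}})$. The $b_r$ are distinct integers exceeding $\log(1/\alpha)$, with bounded increments. Consequently, later rounds and the unlikely events of round 1 contribute $o(1)$ to $\mathrm E[m]$ and $o(1/\alpha)$ to $\mathrm E[n]$.

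Since $b_1\sim\log(1/\alpha)$ and $\kappa$ is arbitrary, (12) proves the data bound. Steps 1 and 2 of round 1 use $O(b_1^2)$ replications. Conditional on a likely history before Step 3, Lemma 1(c) and (10) bound the expected cost of that step by

$$\Big(1+\frac1{e\,p(\hat\nu)\alpha_1}\Big)\Big\{(1+\eta)p(\hat\nu)H+Lb_1^2e^{-c\sqrt{b_1}}\Big\}=\frac{(1+\eta)^2H+o(1)}{e\alpha}.$$

This proves the simulation bound. ∎

### A.6 Proof of Theorem 3

For the upper bound, run an independent Poisson number of copies of $\mathsf U_{1/2}$ at each $\boldsymbol\theta_s$, with mean $2\log(1+\pi_s/\alpha)$. Halt when all copies have halted. Under any surface, if $A$ is the adversarial set of Solution $i$, the halting probability is at most

$$\prod_{\boldsymbol\theta_s\in A}(1+\pi_s/\alpha)^{-1}\le\{1+\pi_m(A)/\alpha\}^{-1}.$$

This rule is therefore a certificate. Its expected cost at $y$ is at most $2u\Sigma$, where $u$ bounds the mean length of $\mathsf U_{1/2}$ on $\mathcal K$.

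For the lower bound, take a certificate with finite expected cost, and let $n_A$ count its replications in a set $A$ of grid points. Raising $y_i$ on $A$ by a constant that depends only on $\mathcal K$ makes Solution $i$ suboptimal there. The divergence per replication is at most some $\kappa=\kappa(\mathcal K)$, so (5) gives

$$\kappa\,\mathrm E[n_A]\ge\log\{\pi_m(A)/\alpha\}.$$

Make each point of mass at least $2\alpha$ a group by itself. Greedily collect the other points into groups of mass in $[2\alpha,4\alpha)$, leaving a remainder of mass less than $2\alpha$. At least one group exists because $\alpha\le1/2$. Each group $A$ contributes at most $(4/\log2)\log\{\pi_m(A)/\alpha\}$ to $\Sigma$, and the remainder contributes at most $2$. Since every group has $\log\{\pi_m(A)/\alpha\}\ge\log2$, summing gives $\Sigma\le(6\kappa/\log2)\,\mathrm E[n]$. ∎
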